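# REALIZATION OF ALTERNATING MINIMIZATION PROCEDURES IN INFORMATION GEOMETRY

Claude

*Autonomous unpublished manuscript*

## Summary

Csiszár and Tusnády derived the convergence of alternating minimization from the three and four points properties, and verified these for the Kullback–Leibler divergence on convex sets. We prove a converse. A finite table of non-negative "distances", with specified minimization steps, is produced exactly by the divergence on two convex sets of distributions iff it has these properties and obeys three rules for the cases of equality. An infinite table is so produced, on a countable alphabet with the probability of each letter bounded away from zero, iff it has the three points property and satisfies a Pinsker-type and a semicontinuity condition.

Among the consequences, every strictly decreasing sequence with positive limit and summable excess over that limit is the sequence of values of an alternating divergence minimization. On a countable alphabet the iterates may fail to converge even if both sets are compact in variation and the divergence is bounded. Their limit set can be homeomorphic to any compact connected metric space.

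*Key words and phrases:* alternating minimization, Kullback–Leibler divergence, three and four points properties, representation theorem, rate of convergence, quantum relative entropy.

## 1. Introduction

The convergence theory of Csiszár and Tusnády (1984), cited below as CT, has an abstract part and a concrete part. The first concerns an arbitrary function of two variables which satisfies certain inequalities. The second shows that the divergence $D(P\|Q)$ satisfies them when $P$ and $Q$ range over convex sets. We ask how much is lost in the abstraction. Does alternating divergence minimization obey further laws, involving six or more points? Or is a procedure which satisfies the inequalities already a divergence minimization, after a change of names?

By a *system* we mean the following data:

- non-empty sets $A$ and $B$;
- functions $d:A\times B\to[0,\infty)$ and $\delta:A\times A\to[0,\infty)$, with $\delta(a,a)=0$;
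- a mapping $\pi:A\to B$ such that $\pi a$ minimizes $d(a,\cdot)$, for which we write $a\xrightarrow{1}\pi a$;
- a set of arrows $b\xrightarrow{2}a$, in each of which $a$ minimizes $d(\cdot,b)$.

An arrow need not start at every $b$, so a finite piece of an iteration is also a system. The three and four points properties read

$$\delta(a,a')+d(a',b)\le d(a,b)\qquad\text{for all }a,\text{ if } b\xrightarrow{2}a', \tag{1.1}$$

$$d(a,\pi a')\le \delta(a,a')+d(a,b)\qquad\text{for all }a,a',b. \tag{1.2}$$

A *realization* of a system consists of probability measures $P_a$, $Q_b$ on some measurable space such that

$$D(P_a\|Q_b)=d(a,b),\qquad D(P_a\|P_{a'})=\delta(a,a'), \tag{1.3}$$

and the arrows are valid for the convex hulls $\mathcal P$ of $\{P_a\}$ and $\mathcal Q$ of $\{Q_b\}$. This means that $Q_{\pi a}$ minimizes $D(P_a\|\cdot)$ on $\mathcal Q$, and that $P_a$ minimizes $D(\cdot\|Q_b)$ on $\mathcal P$ if $b\xrightarrow{2}a$. By Lemmas 2 and 3 of CT, (1.1) and (1.2) are necessary for a realization to exist.

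Section 2 contains the basic construction. In Section 3 we determine all finite systems which have a realization, cf. Theorem 3. In particular, the finite-valued divergences among finitely many iterates and one optimal pair satisfy no closed condition beyond those implied by (1.1), (1.2) and the definition of a system. For arbitrary systems we determine when there is a realization on a countable set with the probability of each point bounded away from zero, cf. Theorem 2. For infinite systems without this restriction we prove sufficiency only.

Section 4 deals with convergence. CT prove that the iterates converge when the alphabet is finite and the sets are closed. They observe that their proof does not extend to infinite alphabets, and that compactness is enough if the optimal pair is unique and the values converge to the minimum. Theorem 4 shows that uniqueness cannot be omitted, and also that their summability bound for the values is best possible. In Section 5 we treat, among other things, quantum relative entropy on compact convex sets of invertible density matrices.

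Earlier work on the CT inequalities runs in the direct sense, giving examples and deducing convergence or rates. See Bauschke, Combettes and Noll (2006), Byrne (2013), and Léger and Aubin-Frankowski (2023).

The closest results in the converse sense known to us are the following. Dragomir, Taylor, d'Aspremont and Bolte (2022) compute worst cases of Bregman gradient methods by interpolating finite data; there the divergence is chosen together with the example. Worst cases for the entropy itself are studied by Dragomir (2021), and Aguirre and Ostrovskii (2026) prove a lower bound of order $1/n$ for first-order methods on functions smooth relative to entropy. Ibinson, Linden and Winter (2007) show that the divergences between corresponding marginals of two distributions satisfy no inequalities other than non-negativity and monotonicity. Lê (2005) realizes a prescribed Fisher metric and cubic tensor by a statistical model, which is an infinitesimal problem of the kind considered here. In our problem the divergence is fixed, whole tables are reproduced exactly, and the minimization steps have to be preserved.

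## 2. Distributions of product form with prescribed divergences

In this section $(E,\rho)$ and $(B,\sigma)$ are separable pseudometric spaces, and $A$ is a subset of $E\times B$ with the product topology. We shall construct distributions which are products of a factor depending on $e\in E$ and a factor depending on $b\in B$. This is the form of the transcript distribution of a two-party protocol, cf. Bar-Yossef, Jayram, Kumar and Sivakumar (2004). Here it will serve to preserve the arrows $a\xrightarrow{1}\pi a$.

Truncating the pseudometrics, we may assume $\rho,\sigma\le1$. Let $W$ be the disjoint union of $A\times E$ and $A\times B$. For $a=(e,b)\in A$ put

$$r(a,e')=\rho(e,e')^2,\qquad r(a,b')=\sigma(b,b')^2 .$$

A *block* is a finite set $Y$ with functions $g_e(y)$ and $h_b(y)$, continuous in $e$ and $b$ and bounded away from $0$ and $\infty$, such that $\sum_y g_e(y)h_b(y)=1$ for all $(e,b)\in E\times B$. Its *table* is the function $K$ on $W$ given, for $a=(e,b)$, by

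$$K(a,e')=\sum_y g_eh_b\log\frac{g_e}{g_{e'}},\qquad K(a,b')=\sum_y g_eh_b\log\frac{h_b}{h_{b'}} .$$

Tables are continuous. They are non-negative, since each entry is a divergence.

The set $\mathcal K$ of all tables is a convex cone. Indeed, tables add under Cartesian products of blocks. Convex combinations are obtained from disjoint unions, with the functions $g$ multiplied by the weights. The one-point block with $g=h=1$ has table $0$.

A *bump* is a function $\psi$ on $W$ which vanishes on $A\times B$ and has on $A\times E$ the form

$$\psi((e,b),e')=[\alpha(e)\gamma(b)\beta(e')]^2 .$$

Here $\alpha,\beta,\gamma$ are Lipschitz functions with values in $[0,1]$, and the sets $\{\alpha>0\}$ and $\{\beta>0\}$ are at positive distance. The functions obtained by interchanging the roles of $E$ and $B$ are also called bumps.

**Lemma 1.** To every bump $\psi$ and $\eta>0$ there exists $K\in\mathcal K$ with $|K-\psi|\le\eta r$ on $W$.

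**Proof.** By symmetry, consider a bump of the first kind. Choose $\ell>0$ not exceeding the distance of $\{\alpha>0\}$ and $\{\beta>0\}$. For $0<\varepsilon\le1/4$ put

$$s(b)=\varepsilon\,(\gamma(b)^2+\varepsilon^5),\qquad p(e)=\varepsilon\,(\alpha(e)^2+\varepsilon^5)\exp(-\beta(e)^2/\varepsilon^2).$$

Consider the three-point block

$$g_e=(1,\;p(e),\;1-p(e)),\qquad h_b=(1-s(b),\;s(b),\;s(b)).$$

If $k(x,y)$ denotes the divergence of $(x,1-x)$ from $(y,1-y)$, its table is

$$K(a,e')=s(b)\,k(p(e),p(e')),\qquad K(a,b')=k(s(b),s(b')).$$

With an absolute constant $C$ we have

$$k(x,y)\le C\,(1+|\log(x/y)|)\,(\sqrt x-\sqrt y)^2,\qquad 0<x,y\le\tfrac12. \tag{2.1}$$

To see this, write $k(x,y)=\phi(x,y)+\phi(1-x,1-y)$, where $\phi(x,y)=x\log(x/y)-x+y$. The first term, divided by $(1+|\log(x/y)|)(\sqrt x-\sqrt y)^2$, is a continuous function of $x/y$ with finite limits at $0$, $1$ and $\infty$. The second term is at most $2(x-y)^2\le4(\sqrt x-\sqrt y)^2$.

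In what follows, the constants in $O(\cdot)$ depend only on the bump. As $t\mapsto\sqrt{t^2+\varepsilon^5}$ is 1-Lipschitz, (2.1) gives

$$K(a,b')=O(\varepsilon\log(1/\varepsilon))\,\sigma(b,b')^2 .$$

Suppose next that $\rho(e,e')<\ell$. Then $\beta$ or $\alpha$ vanishes at both $e$ and $e'$, so $\psi(a,e')=0$. If $\beta$ does, the same argument gives $K(a,e')=O(\varepsilon\log(1/\varepsilon))\rho(e,e')^2$. If $\alpha$ does, then

$$|\log(p(e)/p(e'))|\le\varepsilon^{-2},\qquad \big|\sqrt{p(e)}-\sqrt{p(e')}\big|=O(\varepsilon)\rho(e,e').$$

Since $s(b)\le2\varepsilon$, (2.1) now gives $K(a,e')=O(\varepsilon)\rho(e,e')^2$.

Finally, let $\rho(e,e')\ge\ell$. As $\alpha\beta=0$, we have

$$p(e)=\varepsilon\alpha(e)^2+O(\varepsilon^6),\qquad \log\frac{p(e)}{p(e')}=\frac{\beta(e')^2-\beta(e)^2}{\varepsilon^2}+O(\log(1/\varepsilon)).$$

Hence $k(p(e),p(e'))=\alpha(e)^2\beta(e')^2/\varepsilon+O(1)$, and $K(a,e')=\psi(a,e')+O(\varepsilon)$. In this case $r\ge\ell^2$. Thus a sufficiently small $\varepsilon$ works in all cases. □

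**Lemma 2.** Every lower semicontinuous $F:W\to[0,\infty]$ which vanishes where $r=0$ is the sum of a series of non-negative multiples of bumps.

**Proof.** By symmetry it suffices to consider $A\times E$, whose points we write as $w=(e,b,e')$. Fix countable dense sets in $E$ and $B$. For each of the three coordinates, each $z$ in the corresponding dense set, and each rational $t>0$, form the following function of that coordinate:

$$\theta=\frac\pi2\min\{1,\,(2-\operatorname{dist}(\cdot,z)/t)^+\}.$$

Enumerate these functions as $\theta_1,\theta_2,\dots$.

For a binary word $\omega$ of length $|\omega|=n$, let $\psi_\omega$ be the product over $i\le n$ of $\sin^2\theta_i$ if $\omega_i=1$ and of $\cos^2\theta_i$ if $\omega_i=0$. Grouping the factors by coordinate gives $\psi_\omega=[\alpha_\omega(e)\gamma_\omega(b)\beta_\omega(e')]^2$, with Lipschitz factors. Also $\psi_\emptyset=1$ and $\psi_\omega=\psi_{\omega0}+\psi_{\omega1}$. We disregard the words for which $\psi_\omega$ vanishes on all of $A\times E$.

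If $\{\alpha_\omega>0\}$ and $\{\beta_\omega>0\}$ are at positive distance, put

$$m_\omega=\min\Big\{|\omega|,\ \inf_{\psi_\omega>0}F\Big\},$$

and otherwise put $m_\omega=0$. This number does not decrease when the word is extended. Let $\omega^-$ be $\omega$ without its last digit. Then

$$F^{(n)}:=\sum_{|\omega|=n}m_\omega\psi_\omega=\sum_{1\le|\omega|\le n}(m_\omega-m_{\omega^-})\psi_\omega$$

is a partial sum of a series of the required kind, and $F^{(n)}\le F$.

Let $r(w)>0$, and take a rational $t<\rho(e,e')/6$. For each coordinate choose a function $\theta_i$ with this $t$, whose centre is within $t$ of that coordinate of $w$. Then $\theta_i(w)=\pi/2$. For large $n$, every word of length $n$ with $\psi_\omega(w)>0$ therefore has the digit $1$ in these three places.

For such words, $\alpha_\omega,\gamma_\omega,\beta_\omega$ vanish outside the balls of radius $3t$ about $e,b,e'$. So $F^{(n)}(w)$ is at least the smaller of $n$ and the infimum of $F$ on the product of these balls. Let $n\to\infty$ and then $t\to0$. Lower semicontinuity gives $F^{(n)}(w)\to F(w)$. □

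**Theorem 1.** Let $u:A\times E\to[0,\infty]$ and $v:A\times B\to[0,\infty]$ be lower semicontinuous. Suppose that for all $a=(e,b)\in A$, $e'\in E$ and $b'\in B$

$$u(a,e)=v(a,b)=0,\qquad u(a,e')\ge\rho(e,e')^2,\qquad v(a,b')\ge\sigma(b,b')^2 .$$

Then there are positive functions $g_e,h_b$ on a countable set $X$ such that $R_{e,b}=g_eh_b$ is a probability distribution for every $(e,b)\in E\times B$, and

$$D(R_{e,b}\|R_{e',b'})=u(a,e')+v(a,b')\qquad\text{if } a=(e,b)\in A. \tag{2.2}$$

For each $x$, the function $(e,b)\mapsto R_{e,b}(x)$ is continuous and bounded away from zero. If $E$ and $B$ are finite and $u,v$ are finite valued, $X$ can be taken finite.

**Proof.** We remove a fixed fraction of the remaining defect at each stage, as in Nash (1954). Let $F_0$ be the function on $W$ formed by $u$ and $v$. By lower semicontinuity it vanishes where $r=0$.

Suppose that $F_n$ is lower semicontinuous, vanishes where $r=0$, and satisfies $F_n\ge4^{-n}r$. By Lemma 2, $F_n/2=\sum_{j\ge1}\varphi_j$, where each $\varphi_j$ is a non-negative multiple of a bump. By Lemma 1, choose $K_{nj}\in\mathcal K$ with

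$$|K_{nj}-\varphi_j|\le2^{-j}4^{-n-1}r .$$

The series $\Delta_n=\sum_j(\varphi_j-K_{nj})$ converges uniformly. So $\Delta_n$ is continuous, and $|\Delta_n|\le F_n/4$. Thus $F_{n+1}=F_n/2+\Delta_n$ is lower semicontinuous and

$$\tfrac14F_n\le F_{n+1}\le\tfrac34F_n ,$$

so the construction can be continued.

Where $F_0$ is finite, $\sum_jK_{nj}=F_n-F_{n+1}$ and $F_n\to0$. Where $F_0$ is infinite, so is $\sum_jK_{0j}$. Arranging the $K_{nj}$ in one sequence, we obtain $F_0=\sum_{i\ge1}K_i$ with $K_i\in\mathcal K$.

Take a block $Y_i$ with table $2^iK_i$, multiply its functions $g_e$ by $2^{-i}$, and let $X$ be the disjoint union of the $Y_i$. Then $R_{e,b}$ has total mass $1$, and $Y_i$ contributes $K_i(a,e')+K_i(a,b')$ to the left side of (2.2). Summation by blocks is legitimate, since the negative terms of a divergence have a finite sum. This proves (2.2). The assertions about $R_{e,b}(x)$ hold in every block.

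In the finite case, $F_0=\sum_i2^{-i}(2^iK_i)$ is the mean of a probability distribution on the convex set $\mathcal K$ in a finite-dimensional space. Such a mean belongs to the set, whether or not the set is closed. Thus a single block suffices. □

## 3. Systems which can be realized by convex sets of distributions

Given a system, adjoin a new element $o$ to $A$ and write $E=A\cup\{o\}$. Define

$$v(a,b)=d(a,b)-d(a,\pi a),\qquad u(a,a')=\delta(a,a')-v(a,\pi a'),\qquad u(a,o)=d(a,\pi a). \tag{3.1}$$

The four points property says exactly that $u\ge0$. We call the system *regular* if there are separable pseudometrics $\rho$ on $E$ and $\sigma$ on $B$ such that

$$u(a,e)\ge\rho(a,e)^2,\qquad v(a,b)\ge\sigma(\pi a,b)^2, \tag{3.2}$$

and both $u$ and $v$ are jointly lower semicontinuous when their first variable is given the pseudometric $\rho(a,a')+\sigma(\pi a,\pi a')$.

The next lemma explains this definition. Consider any realization. Since $\delta$ is finite, all the $P_a$ are equivalent to one $\sigma$-finite measure $\mu$. Let $p_a$ be the density of $P_a$, and $q_b$ that of the absolutely continuous part of $Q_b$. Since $d$ is finite, $q_b>0$ a.e. Put $g_a=p_a/q_{\pi a}$ and $g_o=1$.

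**Lemma 3.** For all $a\in A$, $e\in E$ and $b\in B$ we have $\int g_eq_b\,d\mu\le1$ and

$$u(a,e)+v(a,b)=\int p_a\log\frac{p_a}{g_eq_b}\,d\mu . \tag{3.3}$$

Consequently

$$u(a,e)\ge\int q_{\pi a}(\sqrt{g_a}-\sqrt{g_e})^2d\mu,\qquad v(a,b)\ge\int g_a(\sqrt{q_{\pi a}}-\sqrt{q_b})^2d\mu. \tag{3.4}$$

**Proof.** The first inequality is trivial for $e=o$. For $e=a$ it reads $\int(q_b/q_{\pi a})\,dP_a\le1$. This is the first-order condition for $Q_{\pi a}$ to be a minimizer on a convex set, proved as (3.8) in CT. The identity (3.3) follows by substituting (1.3) into (3.1).

If $\int p\,d\mu=1\ge\int w\,d\mu$, the inequality $-\log t\ge1-t$ gives

$$\int p\log\frac pw\,d\mu\ge2-2\int\sqrt{pw}\,d\mu\ge\int(\sqrt p-\sqrt w)^2d\mu .$$

Apply this to (3.3), first with $b=\pi a$ and then with $e=a$. □

**Theorem 2.** A system has a realization on a countable set $X$ with

$$\inf_aP_a(x)>0,\qquad\inf_bQ_b(x)>0\qquad\text{for every }x\in X \tag{3.5}$$

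iff it is regular and has the three points property.

**Proof.** *Sufficiency.* Identify $a$ with $(a,\pi a)\in E\times B$ and apply Theorem 1. Put

$$P_a=R_{a,\pi a},\qquad Q_b=R_{o,b}.$$

Then (3.5) holds, and (1.3) follows from (2.2) and (3.1).

By the product form of $R$,

$$\sum_xP_a(x)\frac{Q_b(x)}{Q_{\pi a}(x)}=\sum_xR_{a,b}(x)=1 . \tag{3.6}$$

By linearity, $\sum P_aQ/Q_{\pi a}=1$ for every $Q\in\mathcal Q$. Jensen's inequality then gives $D(P_a\|Q)\ge D(P_a\|Q_{\pi a})$.

Now let $b\xrightarrow{2}a'$ and $L=\log(P_{a'}/Q_b)$. Since $\sum P|\log(P/Q)|\le D(P\|Q)+2$, we have

$$\sum P_a|L|\le d(a,b)+\delta(a,a')+4,\qquad \sum P_aL=d(a,b)-\delta(a,a')\ge d(a',b), \tag{3.7}$$

the last step by (1.1). Hence for every $P\in\mathcal P$

$$D(P\|Q_b)=D(P\|P_{a'})+\sum PL\ge D(P_{a'}\|Q_b).$$

*Necessity.* The three points property is Lemma 2 of CT. Let $\mu$ be the counting measure, and let $m(x)$ be the smaller of the two infima in (3.5). Then $q_b\ge m$ and $g_a\ge p_a\ge m$. Define

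$$\rho(e,e')^2=\sum m(\sqrt{g_e}-\sqrt{g_{e'}})^2,\qquad\sigma(b,b')^2=\sum m(\sqrt{q_b}-\sqrt{q_{b'}})^2 .$$

These are finite by Lemma 3. They are separable pseudometrics, being induced by $\ell^2(m)$. The inequalities (3.4) give (3.2).

Convergence in the pseudometrics in question implies pointwise convergence of $g_e$, $q_b$ and $p_a=g_aq_{\pi a}$. In view of (3.3), it remains to show that $\sum p\log(p/w)$ is lower semicontinuous under pointwise convergence, for positive $p,w$ with $\sum p=1\ge\sum w$. By the log-sum inequality, it is at least

$$\sum_{x\in Y}p(x)\log\frac{p(x)}{w(x)}+(1-p(Y))\log(1-p(Y))$$

for every finite $Y\subset X$, and it is the limit of this expression as $Y\uparrow X$. So it is a supremum of continuous functions. □

**Lemma 4.** In the sufficiency part of Theorem 2, suppose that $A$ and $B$ are compact metric spaces under the stated pseudometrics, and that $d$ and $\delta$ are bounded. Then $P_a$ and $Q_b$ are continuous in variation. The closed convex hulls $\overline{\mathcal P}$ and $\overline{\mathcal Q}$ are compact in variation, $D$ is bounded on $\overline{\mathcal P}\times\overline{\mathcal Q}$, and the arrows remain valid for these sets.

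**Proof.** Pointwise continuity of distributions implies continuity in variation, by Scheffé's theorem. The closed convex hull of a compact set in $\ell^1$ is compact, and it consists of the means of the probability measures on that set. The relations (3.6) and (3.7) pass to such means by Fubini's theorem, because the first bound in (3.7) is uniform in $a$. Finally, $D\le\sup d$ by Jensen's inequality, applied at each $x$ to the convex function $\phi$ from Lemma 1. □

For finite systems neither a topology nor (3.5) is needed.

**Theorem 3.** A system with $A$ and $B$ finite has a realization iff it has the three and four points properties and the following rules hold for all $a,a'\in A$, $e\in E$, $b\in B$:

(a) if $u(a,e)=0$ then $u(\cdot,e)=u(\cdot,a)$;

(b) if $v(a,b)=0$ then $v(\cdot,b)=v(\cdot,\pi a)$;

(c) if $\delta(a,a')=0$ then $d(a,\cdot)=d(a',\cdot)$ and $\delta(a,\cdot)=\delta(a',\cdot)$.

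In that case it has a realization by positive distributions on a finite set.

**Proof.** In a realization, the hypotheses of (a) and (b) imply $g_e=g_a$ a.e. and $q_b=q_{\pi a}$ a.e., respectively, by (3.4). The conclusions then follow from (3.3). The hypothesis of (c) implies $P_a=P_{a'}$.

Conversely, let $\eta>0$ be such that no positive value of $u$ or $v$ is less than $\eta^2$. Put $\rho(e,e')=0$ if $u(\cdot,e)=u(\cdot,e')$, and $\rho(e,e')=\eta$ otherwise. Define $\sigma$ in the same way from $v$. Then (3.2) follows from $u,v\ge0$, (a) and (b).

It remains to check that $u$ and $v$ do not change when a variable is moved through distance zero, for then they are continuous. For the second variable this holds by definition. If $\rho(a,a')=\sigma(\pi a,\pi a')=0$, then

$$\delta(a,a')=u(a,a')+v(a,\pi a')=u(a,a)+v(a,\pi a)=0,$$

so for the first variable it follows from (c).

Thus the system is regular. The proof of Theorem 2 applies, with $X$ finite by Theorem 1. □

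**Corollary.** Fix finite disjoint sets $A,B$, a mapping $\pi$, and arrows $b\xrightarrow{2}a$, at most one starting at each $b$. Suppose that the arrows of the two kinds form no directed cycle, except possibly a single cycle of length two. Let $\mathcal C$ be the polyhedral cone of non-negative pairs $(d,\delta)$ satisfying $\delta(a,a)=0$, (1.1) and (1.2). Then the pairs realizable on a finite set are dense in $\mathcal C$.

**Proof.** Every element of $\mathcal C$ defines a system, since (1.1) and (1.2) imply the required minimum properties. It suffices to find one element of $\mathcal C$ with $u(a,e)>0$ for $e\ne a$ and $v(a,b)>0$ for $b\ne\pi a$. Adding any positive multiple of it to another element makes (a), (b) and (c) trivial.

Number the points of $A\cup B$ by $n(\cdot)=0,1,\dots,N$ so that every arrow leads to a smaller number. If there is a cycle, give its points $b_*,a_*$ the numbers $0,1$, and exempt the arrow $b_*\xrightarrow{2}a_*$ from this rule.

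Put $u(a,o)=3n(a)+1$, and $u(a,a')=1$ for $a\neq a'$. For $b\ne\pi a$ put $v(a,b)=1$ if $n(b)<n(a)$ or $b\xrightarrow{2}a$, and $v(a,b)=(3N+2)n(b)$ otherwise. The remaining values are zero, and $d,\delta$ are determined by (3.1).

Only (1.1) needs checking. Let $b\xrightarrow{2}a'$ and $a\ne a'$. As $v(a',b)\le1$, it is enough that

$$2+v(a,\pi a')+3n(a')\le v(a,b)+3n(a).$$

If $b=b_*$, then $\pi a'=b$ and $n(a)>n(a')$, so this holds. Otherwise $n(\pi a')<n(a')<n(b)$. If $n(b)<n(a)$, the inequality follows from $v(a,\pi a')\le1$. If $n(b)>n(a)$, it follows from $v(a,b)\ge v(a,\pi a')+3N+2$. □

**Example.** Rule (a) is not a consequence of the three and four points properties. Let $A$ and $B$ be copies of $\{1,2,3\}$, let $\pi i=i$, and put

$$d=\begin{pmatrix}1&2&2\\2&1&3\\5&5&4\end{pmatrix},\qquad\delta=\begin{pmatrix}0&1&2\\1&0&3\\2&3&0\end{pmatrix}.$$

With the arrows $1\xrightarrow{2}1$, $2\xrightarrow{2}2$, $3\xrightarrow{2}1$, both properties hold. However, $u(1,2)=0$, while $u(3,1)=1$ and $u(3,2)=2$.

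For these arrows (1.1) always gives $u(1,2)+u(2,1)\le0$. So every realizable table has $u(3,1)=u(3,2)$, and the Corollary would be false if two cycles were allowed. The additional law says that any two optimal pairs have the same likelihood ratio.

## 4. Possible values and limit points of the iteration

Let $P_0\xrightarrow{1}Q_0\xrightarrow{2}P_1\xrightarrow{1}\cdots$ be an alternating divergence minimization on convex sets of distributions, and write

$$d_n=D(P_n\|Q_n),\qquad d_n'=D(P_{n+1}\|Q_n). \tag{4.1}$$

Then $d_0\ge d_0'\ge d_1\ge\cdots$. If $(P^*,Q^*)$ attains the minimum $c$ and $D(P^*\|P_0)<\infty$, the three and four points properties give $d_n'-c\le D(P^*\|P_n)-D(P^*\|P_{n+1})$. Hence

$$S:=\sum_{n\ge0}(d_n'-c)\le D(P^*\|P_0). \tag{4.2}$$

For strictly decreasing values with a positive limit, there are no other restrictions. A statement of this type for the GMRES method is due to Greenbaum, Pták and Strakoš (1996).

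**Theorem 4.** Let $d_0>d_0'>d_1>d_1'>\cdots$ have limit $c>0$, and suppose that $S<\infty$. Then there are convex, variation compact sets of distributions on a countable set, on whose product $D$ is bounded and has minimum $c$, and an alternating minimization on them which satisfies (4.1). Either of the following can be required in addition.

(i) For a given finite $M\ge S$, the pairs $(P_n,Q_n)$ converge in variation to an optimal pair $(P^*,Q^*)$ with $D(P^*\|P_0)=M$.

(ii) Define $\tau_n>0$ by

$$2\tau_n^2=\min_{j\le n}\min\{d_j-d_j',\ d_j'-d_{j+1}\},$$

and suppose that $\sum\tau_n=\infty$. For a given non-empty compact connected metric space $\Gamma$, the sets of limit points of $\{P_n\}$ and of $\{Q_n\}$ are both homeomorphic to $\Gamma$. Every limit point $P^*$ belongs to an optimal pair and has $D(P^*\|P_0)<\infty$.

**Proof.** In both cases $\tau_n$ is defined as in (ii). It is non-increasing and tends to $0$. We construct an abstract system and then realize it.

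*The space.* In case (ii), embed $\Gamma$ isometrically in a Banach space and fix a point of $\Gamma$. By compactness and connectedness, for each $k$ there is a closed polygon through this point which has vertices in $\Gamma$, has edges shorter than $1/k$, and passes within $1/k$ of every point of $\Gamma$. Traverse these polygons in turn with speed at most $1$, spending at least unit time on each. Let $y_n$ be the position at time $\frac12\sum_{j<n}\tau_j$. Then $\|y_{n+1}-y_n\|\le\tau_n/2$, the distance of $y_n$ from $\Gamma$ tends to $0$, and the limit set of $\{y_n\}$ is $\Gamma$. In case (i), let $\Gamma$ be a single point and let every $y_n$ be that point.

Put $z_n=(y_n,2^{-n-1}\tau_n)$ and identify $\Gamma$ with $\Gamma\times\{0\}$. Let $Z=\Gamma\cup\{z_0,z_1,\dots\}$, with the sum $\sigma$ of the two coordinate distances as metric. Then $Z$ is compact, the $z_n$ are distinct isolated points, and $\sigma(z_n,z_{n+1})\le\tau_n$.

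Put $\nu(z_n)=n$ and $f(z_n)=d_n$, and on $\Gamma$ put $\nu=\infty$ and $f=c$. Let $\kappa=M-S$ in case (i) and $\kappa=(\operatorname{diam}Z)^2$ in case (ii). In both cases

$$\sigma(a,z_n)^2\le\tau_n^2+\kappa\qquad\text{if }\nu(a)>n. \tag{4.3}$$

*The system.* For $n<\nu(a)$ define

$$v(a,z_n)=\sum_{n\le j<\nu(a)}(d_j'-f(a))+\kappa\,\mathbf 1\{\nu(a)>n+1\}. \tag{4.4}$$

For all other pairs in $Z\times Z$ put $v(a,b)=\sigma(a,b)^2$. Let

$$A=B=Z,\qquad\pi a=a,\qquad d(a,b)=f(a)+v(a,b),\qquad\delta=v,$$

with the arrows $z_n\xrightarrow{2}z_{n+1}$. The functions $d$ and $\delta$ are bounded, $d(z_n,z_n)=d_n$, and $d(z_{n+1},z_n)=d_n'$.

*The three points property.* This property, which also shows that the arrows are minimization steps, reads

$$v(a,z_{n+1})-v(a,z_n)\le f(a)-d_n' .$$

For $\nu(a)>n$ it follows at once from (4.4). For $a=z_m$ with $m\le n$, the left side is

$$\sigma(z_m,z_{n+1})^2-\sigma(z_m,z_n)^2\le2\tau_n\sum_{j=m}^n\tau_j\le\sum_{j=m}^n2\tau_j^2\le\sum_{j=m}^n(d_j-d_j')\le d_m-d_n' .$$

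*Regularity.* Here $u=0$ on $A\times A$, while $u(a,o)=f(a)\ge c$ is continuous in $a$. So we take $\rho=0$ on $A\times A$ and $\rho(a,o)=\sqrt c$.

All terms of the sum in (4.4) are positive, and the first is at least $2\tau_n^2$. Together with $\sigma(z_n,z_{n+1})\le\tau_n$ and (4.3), this gives $v\ge\sigma^2$ everywhere.

At a point $(a,b)$ with $b\in\Gamma$ we have $v=\sigma^2$, so $v$ is lower semicontinuous there. The points $(z_m,z_n)$ are isolated. Finally, $v(\cdot,z_n)$ is constant on $\Gamma$, and by monotone convergence $v(z_m,z_n)$ tends to this constant as $m\to\infty$. Thus $v$ is lower semicontinuous, and the system is regular.

*The realization.* Apply Theorem 2 and Lemma 4, and put $P_n=P_{z_n}$, $Q_n=Q_{z_n}$. This is an alternating minimization on $\overline{\mathcal P}\times\overline{\mathcal Q}$ with the prescribed values. Since $D$ is finite on this product, Theorem 3 of CT says that the values converge to the infimum of $D$. The infimum is therefore $c$.

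The mappings $a\mapsto P_a$ and $b\mapsto Q_b$ are continuous. They are injective because $v>0$ off the diagonal. Hence they are homeomorphisms of $Z$ onto their images, and the two limit sets are the images of $\Gamma$. For $a\in\Gamma$ we have $D(P_a\|Q_a)=c$ and $D(P_a\|P_0)=S+\kappa$. This proves (i) and (ii). □

**Remarks.** The hypotheses of (ii) are met by

$$d_n-d_n'=d_n'-d_{n+1}=[(n+2)\log(n+2)]^{-2}.$$

If the successive differences of $d_0,d_0',d_1,\dots$ are non-increasing, the condition $\sum\tau_n=\infty$ is also necessary for $\{P_n\}$ to diverge. Indeed, the three points property gives $D(P_n\|P_{n+1})\le d_n-d_n'\le2\tau_{n-1}^2$, and Pinsker's inequality applies.

In Hilbert space, alternating projections on closed convex sets converge in norm as soon as one set is compact (Cheney and Goldstein (1959)). The counterexample of Hundal (2004) thus depends on a lack of compactness, whereas ours does not. Bolte and Pauwels (2022) obtain non-convergent mirror descent on a square with a specially constructed Bregman divergence. Here the divergence is that of Kullback and Leibler.

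By (4.2), $d_n-c\le D(P^*\|P_0)/n$ for $n\ge1$; compare Léger and Aubin-Frankowski (2023), Theorem 2.3. The constant $1$ is best possible for each $n$. To see this, use (i) with $M=S$, with $d_0,\dots,d_n$ nearly equal, and with $\sum_{j\ge n}(d_j'-c)$ arbitrarily small.

## 5. Applications

**(A) Worst cases for a finite number of steps.** Consider the iterates $P_0,Q_0,\dots,P_N,Q_N$ and an optimal pair $(P^*,Q^*)$, with all the divergences in (1.3) finite. Their arrows satisfy the hypothesis of the Corollary, the optimal pair being the single cycle.

Normalize by $D(P^*\|P_0)\le1$. Then the supremum of any linear function of these divergences, over all convex sets of distributions, is the value of the linear program on $\mathcal C$ with that normalization. Finite alphabets suffice to approach it. For alternating divergence minimization, this gives an exact form of the performance estimation problem introduced for gradient methods by Drori and Teboulle (2014).

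**(B) Functions which are divergences.** Let $\delta:A\times A\to[0,\infty]$ vanish on the diagonal. *There are distributions $P_a$ on a countable set with $\delta(a,a')=D(P_a\|P_{a'})$ iff, for some separable pseudometric $\rho$ on $A$, the function $\delta$ is lower semicontinuous and $\delta\ge\rho^2$.*

Sufficiency is Theorem 1 with $B$ a single point. For necessity take $\rho=\|P_a-P_{a'}\|_1/\sqrt2$, and use Pinsker's inequality and the lower semicontinuity of $D$. In particular, every separable metric is a table of divergences, and so is its square. No smoothness or finite dimension is required.

**(C) Quantum relative entropy.** Let $A$ and $B$ be compact convex sets of positive definite matrices of a fixed size and of trace $1$. Let both $d$ and $\delta$ be given by $\operatorname{tr}a(\log a-\log b)$. Alternating minimization of this function is the quantum em algorithm, cf. Hayashi (2023). *This system, with all its minimization steps, has a realization by ordinary distributions on a countable set.*

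We verify the conditions of Theorem 2. If $b\xrightarrow{2}a'$, then

$$d(a,b)-\delta(a,a')-d(a',b)=\operatorname{tr}(a-a')(\log a'-\log b).$$

The right side is the derivative of $d(\cdot,b)$ at its minimizer $a'$ in the direction of $a$, so it is non-negative. This is (1.1).

Put $L_a=\log a-\log\pi a$, $L_o=0$ and $w=w_{e,b}=\exp(L_e+\log b)$. By Theorem 6 of Lieb (1973), $\operatorname{tr}\exp(L+\log b)$ is concave in the positive definite matrix $b$, for every Hermitian $L$. For $L=L_a$ it equals $1$ at $b=\pi a$. Its derivative there is that of $\operatorname{tr}a\log b$, which is non-positive in the direction of any point of $B$. Hence $\operatorname{tr}w_{e,b}\le1$ for $e\in A$, and trivially also for $e=o$. Therefore

$$u(a,e)+v(a,b)=\operatorname{tr}a(\log a-\log w)\ge\operatorname{tr}w-\operatorname{tr}a-\operatorname{tr}a(\log w-\log a).$$

The last expression is the first-order Taylor remainder of $\operatorname{tr}\exp$ at $\log a$. The Hessian of $\operatorname{tr}\exp$ is positive definite, and all the logarithms lie in a bounded set. So the remainder is at least $\lambda\|\log w-\log a\|^2$ for some fixed $\lambda>0$.

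Taking $b=\pi a$, and then $e=a$, we obtain (3.2) with

$$\rho(e,e')=\sqrt\lambda\,\|L_e-L_{e'}\|,\qquad\sigma(b,b')=\sqrt\lambda\,\|\log b-\log b'\| .$$

Since $a=\exp(L_a+\log\pi a)$, the functions $u$ and $v$ are continuous for these pseudometrics, and the system is regular. Thus one pair of convex sets of distributions reproduces all runs of the quantum algorithm on $A\times B$, with exactly the same divergences.
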